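# Normality and Modulability of Simplicial Cones: The Square Root Threshold for Unconditional Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simplicial cone is well normal and well modulable in its span precisely when its generators have a small unconditional constant. We determine, up to powers of $\log n$, the best such constant that can be guaranteed for $k$ vectors in an arbitrary $n$-dimensional real normed space. It is $1+k/\sqrt n$. For fixed $\alpha<1/2$, every space contains $\lfloor n^\alpha\rfloor$ vectors with unconditional constant $O_\alpha(\log n)$. The logarithm cannot be removed when $\alpha\ge0.49$: for large $n$ we construct spaces in which any $n^{0.49}$ or more linearly independent vectors have unconditional constant at least $c\log n/\log\log n$.

Mathematics Subject Classifications: 46B07, 46B15, 46B40, 52A21.

Key Words: Simplicial cones, normality index, modulability index, unconditional sequences.

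## 1 Introduction

Iusem and Seeger [10] attached to a convex cone in a normed space a modulability index and a normality index, and observed that both depend strongly on the unit ball. This paper asks how much can be guaranteed when nothing is known about that ball. How large a lattice cone, with both indices under control, must an $n$-dimensional normed space contain?

All spaces are real. If $K$ is a convex cone spanning a subspace $F$ with unit ball $B_F$, the indices of $K$ relative to $F$ are

$$\mu(K)=\sup\{r\ge0:\ rB_F\subset \mathrm{co}[(K\cup-K)\cap B_F]\},$$

$$\nu(K)=\sup\{r\ge0:\ r[(B_F+K)\cap(B_F-K)]\subset B_F\}.$$

In finite dimensions, a closed cone induces a lattice order on its span exactly when it is *simplicial*, that is, generated by linearly independent vectors $x_1,\dots,x_k$. The (suppression) *unconditional constant* $\chi(x_1,\dots,x_k)$ of such vectors is the least $\chi$ for which

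$$\Big\|\sum_{j\in A}a_jx_j\Big\|\le\chi\,\Big\|\sum_{j=1}^ka_jx_j\Big\|\qquad\text{for all } a\in\mathbb R^k \text{ and } A\subset\{1,\dots,k\}.$$

This constant governs the pair of indices (Proposition 1). Our main object of study is therefore

$$\chi(n,k)=\sup_{\dim X=n}\ \inf_{x_1,\dots,x_k\in X}\ \chi(x_1,\dots,x_k),$$

where the infimum runs over linearly independent systems. Table 1 summarizes the results for large $n$. In it, $\alpha<1/2$ is fixed.

| Range of $k$ | Lower bound | Upper bound (Theorem 1) |
|---|---|---|
| $k\le n^\alpha$ | $1$ | $C_\alpha\log n$ |
| $n^{0.49}\le k\le n^\alpha$ | $c\log n/\log\log n$ (Theorem 2) | $C_\alpha\log n$ |
| $k\le n$ | $ck/\sqrt{n\log n}$ (known; Proposition 2) | $C\log^2n\,(1+k\log n/\sqrt n)$ |

Table 1. Bounds for $\chi(n,k)$

The search for long unconditional sequences in finite dimensional spaces goes back to Amir and Milman [2]. Sequences of polynomial length were found under growth assumptions on the norm in [2] and by Gowers [7]. For a general space, the longest published sequences we know of come from the theorem of Alon and Milman [1], which gives an almost isometric copy of $\ell_2^k$ or $\ell_\infty^k$ with $k\ge\exp(c\sqrt{\log n})$; see also [13, 14]. That alternative cannot give a power of $n$, even with polylogarithmic distortion, as $\ell_p^n$ with $p=\sqrt{\log n}$ shows.

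In the opposite direction, Figiel, Kwapień and Pełczyński [6] and Figiel and Johnson [5] found an obstruction that starts at $k\approx\sqrt n$. Theorem 1 shows that, up to logarithms, nothing worse can happen. Theorem 2 exhibits a second obstruction, which rules out bounded constants at a power of $n$ strictly below $1/2$.

We write $[N]=\{1,\dots,N\}$, $|\cdot|_p$ for the $\ell_p$-norm on $\mathbb R^N$, and $e_i$ for the unit vectors. The vector $x_A$ agrees with $x$ on $A$ and vanishes elsewhere. The letters $c,C$ denote positive constants that depend only on their subscripts.

If $Z$ is a sum of independent $[0,1]$-valued random variables, or is hypergeometric, then the Chernoff bounds [9] give

$$\mathbb P(Z\ge t)\le2^{-t}\ \text{ for } t\ge6\,\mathbb EZ,\qquad \mathbb P(Z\le\tfrac12\mathbb EZ)\le e^{-\mathbb EZ/8}.\tag{1}$$

If $Z$ is a sum of independent $[0,b]$-valued variables and $\mathrm{Var}\,Z\le v$, then Bennett's inequality [3, Theorem 2.9] gives

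$$\mathbb P(Z\ge\mathbb EZ+t)\le\big(ev/(bt)\big)^{t/b}\quad\text{for } t>0.\tag{2}$$

## 2 Simplicial Cones

### 2.1 From Normality and Modulability to Unconditionality

Let $\chi=\chi(x_1,\dots,x_k)$. By convexity, multiplying the coefficients of a vector by numbers in $[0,1]$ increases its norm by a factor of at most $\chi$. For numbers in $[-1,1]$ the factor is at most $2\chi$. The next proposition is a quantitative form of a classical fact.

**Proposition 1.** *The cone $K$ generated by linearly independent vectors $x_1,\dots,x_k$ satisfies*

$$\min\{\mu(K),\nu(K)\}\ge\frac1{2\chi}\qquad\text{and}\qquad\mu(K)\,\nu(K)\le\frac1\chi .$$

*Proof.* Order and coordinates in $F$ refer to the basis $x_1,\dots,x_k$. The decomposition $x=x^+-x^-$ has $\|x^\pm\|\le\chi\|x\|$, which gives the bound for $\mu$. Suppose $y\le x\le z$ with $y,z\in B_F$. Then $x^+$ arises from $z$, and $x^-$ from $-y$, through multipliers in $[0,1]$. Hence $\|x\|\le2\chi$, which gives the bound for $\nu$.

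Finally, if $\|x\|<\mu(K)$, then $x=u-v$ with $u,v\in K\cap B_F$. For every $A$ we have $-v\le x_A\le u$, so $\nu(K)\|x_A\|\le1$. □

### 2.2 The Square Root Barrier

By Kashin's theorem [11], there is an absolute constant $\kappa$ such that, for $N=2n$, some $n$-dimensional subspace $E\subset\mathbb R^N$ satisfies $|x|_2\le\kappa|x|_1/\sqrt N$ for all $x\in E$. For $x_1,\dots,x_k\in E$ this yields

$$\sum_j|x_j|_2\le\kappa\sqrt N\,\max_i\sum_j|x_j(i)|=\kappa\sqrt N\,\max_\pm\Big|\sum_j\pm x_j\Big|_\infty.\tag{3}$$

The following estimate is known [5, 6]. We include its short proof.

**Proposition 2.** *For $n\ge2$ and $k\le n$, one has $\chi(n,k)\ge ck/\sqrt{n\log n}$.*

*Proof.* Let $x_1,\dots,x_k$ have unconditional constant $\chi$ in $(E,|\cdot|_\infty)$. Let $g=\sum\xi_jx_j$ be a standard Gaussian vector in their span. The $j$-th coordinate functional has Euclidean norm at least $1/|x_j|_2$, so $\mathbb E|\xi_j|\,|x_j|_2\ge\sqrt{2/\pi}$. Applying (3) to the vectors $\xi_jx_j$ gives

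$$k\sqrt{2/\pi}\le2\chi\kappa\sqrt N\ \mathbb E|g|_\infty\le2\chi\kappa\sqrt{2N\log(2N)}.\qquad\square$$

## 3 Reaching the Barrier

### 3.1 Selecting Coordinates at Random

Random selection of coordinates is a familiar tool, used for instance in Talagrand's proof [14] of the Alon–Milman theorem. Here we combine it with a descent. A functional norming $x_A$ may act strongly on some selected coordinates outside $A$. We show that these form a set smaller than $A$, to which the same reasoning applies.

**Proposition 3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^N$ with $\|x\|\le|x|_2$. Let $1\le k\le N/2$ and $0<\gamma\le1/2$, and put*

$$m=\lceil\gamma^{-1}\log N\rceil,\qquad B=(400\,m\,k^\gamma)^{1/(1-\gamma)},\qquad\lambda=4k\sqrt{B/N}.$$

*Then there is $S\subset[N]$ with $|S|=k$ such that*

$$\|x_A\|\le2m\,(\|x\|+2\lambda|x|_\infty)\qquad\text{for all }x\in\mathbb R^S\text{ and }A\subset S.$$

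*Proof.* Put $\eta=1/(2m)$. For each $A\subset[N]$ of size $a\in[k]$, choose an $\eta$-net with at most $(6m)^a$ elements in the dual unit ball of $(\mathbb R^A,\|\cdot\|)$. Extend its members to $\mathbb R^N$ by the Hahn–Banach theorem and call the resulting set $\mathcal N_A$. Every $f\in\mathcal N_A$ has dual norm at most $1$, hence $|f|_2\le1$. Moreover,

$$\max_{f\in\mathcal N_A}\langle f,u\rangle\ge(1-\eta)\|u\|\qquad\text{for all }u\in\mathbb R^A.$$

For such a pair $(A,f)$ let $P=\{i\notin A:|f(i)|>\lambda/a\}$. Then $|P|\le a^2/\lambda^2$.

Let $S_0$ contain each index independently with probability $\delta=2k/N$. Call $(A,f)$ *bad* if $A\subset S_0$ and

$$|S_0\cap P|\ge(1-\gamma)a\qquad\text{or}\qquad\sum_{i\in S_0\setminus(A\cup P)}|f(i)|\ge2\lambda.\tag{4}$$

Both events in (4) are independent of the event $A\subset S_0$. The definition of $\lambda$ gives $2e\delta a/\lambda^2\le a/(kB)<1$. With $j=\lceil(1-\gamma)a\rceil\ge a/2$, the first event has probability at most

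$$\Big(\frac{e\delta|P|}{j}\Big)^j\le\Big(\frac{a}{kB}\Big)^{(1-\gamma)a}.$$

The sum in the second event has mean at most $\delta\sqrt N\le\lambda$, variance at most $\delta$, and terms at most $\lambda/a$. By (2), this event has probability at most $(e\delta a/\lambda^2)^a$, so it obeys the same bound.

Since $\binom Na\delta^a(6m)^a\le(40mk/a)^a$, the expected number of bad pairs is at most

$$2\sum_{a=1}^k\Big[40m\,(k/a)^\gamma B^{-(1-\gamma)}\Big]^a\le2\sum_{a\ge1}10^{-a}<\frac12 .$$

The binomial variable $|S_0|$ has median $2k$. So some outcome has $|S_0|\ge k$ and no bad pair. Let $S$ be any $k$-element subset of this $S_0$.

Take $x\in\mathbb R^S$ and a nonempty $A\subset S$. Choose $f\in\mathcal N_A$ with $\langle f,x_A\rangle\ge(1-\eta)\|x_A\|$, and let $A'=S\cap P$. Both alternatives in (4) fail, so $|A'|<(1-\gamma)|A|$ and

$$(1-\eta)\|x_A\|\le\langle f,x\rangle-\langle f,x_{A'}\rangle-\langle f,x_{S\setminus(A\cup P)}\rangle\le\|x\|+\|x_{A'}\|+2\lambda|x|_\infty.$$

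Repeat this with $A'$ in place of $A$. As $(1-\gamma)^mk<1$, we reach the empty set within $m$ steps. The result follows from $(1-\eta)^{-m}\le2$. □

### 3.2 Unconditional Sequences in Arbitrary Spaces

We use the proportional Dvoretzky–Rogers factorization of Bourgain and Szarek [4]. It provides an absolute constant $c_0\in(0,1]$ such that every $n$-dimensional normed space contains $N\ge n/2$ vectors $v_i$ with

$$c_0|a|_\infty\le\Big\|\sum_{i=1}^Na_iv_i\Big\|\le|a|_2\qquad\text{for all }a\in\mathbb R^N.\tag{5}$$

**Theorem 1.** *Let $n\ge2$.*

*(a) For all $k\le n$, one has $\chi(n,k)\le C\log^2n\,\big(1+k\log n/\sqrt n\big)$.*

*(b) If $0<\alpha<1/2$ and $k\le n^\alpha$, then $\chi(n,k)\le C_\alpha\log n$.*

*For $n\ge16$, the vectors in (b) can be chosen from any system satisfying (5).*

*Proof.* John's theorem gives $\chi(n,k)\le\sqrt k$, which settles the cases $n<16$ and $k>n/4$. Note that $n^\alpha\le n/4$ when $n\ge16$. In the remaining cases apply Proposition 3 to the norm in (5). It yields $k$ of the vectors $v_i$ with unconditional constant at most $2m(1+2\lambda/c_0)$.

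For (a), take $\gamma=1/\log N$. Then $k^\gamma\le e$, $m\le C\log^2n$ and $B\le Cm$. Hence $\lambda\le Ck\log n/\sqrt n$.

For (b), take $\gamma=1/2-\alpha$. Then $m\le C_\alpha\log n$ and $B\le(400m)^2n^\gamma$. Hence $\lambda^2\le Cm^2n^{-\gamma}\le C_\alpha$. □

## 4 Below the Barrier: The Logarithm Is Needed

Could a better choice of vectors remove the logarithm from Theorem 1(b)? For $\alpha$ close to $1/2$ the answer is no.

The construction has three ingredients. A coding argument produces a seminorm that is conditional on every large set of coordinates. Inequality (3) forces a long unconditional sequence in $E$ to contain many nearly sparse vectors. A random tree of weighted projections makes sparse vectors behave like single coordinates. The tree is also needed for the coding, so we begin with it.

### 4.1 Isolating One Coordinate from Each Vector

**Lemma 1.** *Let $H\ge1$ be an integer and let $N$ be large enough in terms of $H$. Let $\Sigma$ be a nonempty finite set, $k,r,s$ positive integers, and $w,R\ge4$ real numbers, with*

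$$rR\le N^{1/H},\qquad k\ge2sR^{2H}N^{1/H},\qquad s\ge R\log N\,\log(N|\Sigma|).\tag{6}$$

*There is a finite family of maps $\Pi_\theta:\mathbb R^N\to\mathbb R^N$ with the following properties. Each index $\theta$ carries a label from $\Sigma$. Each map has the form $x\mapsto w^hx_U$ with $U\subset[N]$ and $h\in\{0,\dots,H\}$.*

*Moreover, suppose $\sigma\in\Sigma$ and $x_1,\dots,x_k$ have disjoint supports of size at most $r$, with $|x_j|_\infty=1$. Then there are an index $\theta$ labelled $\sigma$, a set $A\subset[k]$ of size $s$, and, for $j\in A$, coordinates $i_j\in\operatorname{supp}x_j$ and multiples $z_j=a_jx_j$ with $|a_j|\le1$, such that:*

*(a) $(\Pi_\theta z_j)(i_j)=1$ for all $j\in A$.*

*(b) For each index $\theta'$, put $\Delta_j=\Pi_{\theta'}z_j$ if $\theta'\ne\theta$, and $\Delta_j=\Pi_\theta z_j-e_{i_j}$ if $\theta'=\theta$. Then $|\Delta_j|_\infty\le w^H$ for all $j\in A$, and $|\Delta_j|_\infty\le w^{-1/2}$ for all but at most $72s/R$ of them.*

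*Proof.* **Step 1: a random tree.** Let the indices $\theta$ be the nodes of a rooted tree of depth $H$ in which every non-leaf has $N^3$ children with each label. Label the root arbitrarily, and write $h(\theta)$ for the depth of $\theta$. The number $T$ of nodes lies between $N^3$ and $(N^3|\Sigma|)^{H+1}$. For large $N$, (6) therefore gives

$$2^{-s/R}\le T^{-5}.\tag{7}$$

Put $q=N^{-1/H}$. For each non-root node let $V_\theta\subset[N]$ contain each point with probability $q$, all choices being independent. Put $U_{\rm root}=[N]$. Otherwise let $U_\theta$ be the intersection of $V_\theta$ with the set $U$ of the parent of $\theta$. Define $\Pi_\theta x=w^{h(\theta)}x_{U_\theta}$.

At a leaf, $\mathbb E|U_\theta|=1$. By (1) and (7), with probability greater than $1/2$,

$$|U_\theta|<s\quad\text{for every leaf }\theta.\tag{8}$$

**Step 2: children in general position.** A *pattern* consists of:

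- a set $J\subset[N]$ with $q|J|\ge2s$;
- disjoint sets $B_i\subset[N]$ for $i\in J$, with $i\in B_i$ and $|B_i|\le r$;
- sets $Y_0,\dots,Y_H\subset[N]$.

There are at most $(N+1)^N2^{(H+1)N}\le2^{N^2}$ patterns. Fix one, together with a non-root node $\theta$. For each node $\theta'$ define an exceptional set $J(\theta,\theta')\subset J$ as follows.

- If $\theta'=\theta$, it consists of the $i$ for which $B_i\setminus\{i\}$ meets $V_\theta$.
- If $\theta'$ is a proper descendant of $\theta$, it consists of the $i$ for which $B_i$ meets $V_{\theta'}$.
- Otherwise it consists of the $i$ for which $B_i$ meets $U_{\theta'}\cap Y_{h(\theta')}$, provided there are at most $|J|/R$ of them. If there are more, it is empty.

Say that $\theta'$ *spoils* $\theta$ if

$$|J\cap V_\theta|<q|J|/2\qquad\text{or}\qquad|J(\theta,\theta')\cap V_\theta|>6q|J|/R.$$

Condition on all the sets $V$ at nodes outside the subtree rooted at $\theta$. In each of the three cases, $|J(\theta,\theta')\cap V_\theta|$ is then a sum of independent indicators with mean at most $q|J|/R$. In the first two cases this uses the disjointness of the $B_i$ and the inequality $rq^2\le q/R$. By (1) and (7), the conditional probability that $\theta'$ spoils $\theta$ is at most $e^{-s/4}+2^{-12s/R}\le T^{-4}$.

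Consider the $N^3$ children of a given node with a given label, and suppose that all are spoiled. We can greedily list $d=\lceil N^3/2\rceil$ pairs $(\theta_l,\theta_l')$ such that $\theta_l$ is one of these children, $\theta_l'$ spoils it, and the subtree of $\theta_l$ contains no node of an earlier pair. Indeed, each pair excludes at most two children.

For a fixed list with this subtree property, the earlier spoiling events are determined by sets outside the subtree of $\theta_l$. So all $d$ events occur with probability at most $T^{-4d}$. There are at most $T^{2d}$ lists. Summing over lists and patterns gives a probability of at most $2^{N^2}T^{-N^3}<1/2$.

We can thus fix an outcome in which (8) holds and, for every pattern, every non-leaf has an unspoiled child with each label.

**Step 3: choosing the parent.** Let $\sigma$ and $x_1,\dots,x_k$ be given. We maintain a set $J\subset[k]$, a node $\theta_0$ and a number $v\ge1$ such that

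$$|\Pi_{\theta_0}x_j|_\infty\ge v\quad\text{for all }j\in J.$$

Start with $J=[k]$, the root, and $v=1$. If some $\theta'$ satisfies $|\Pi_{\theta'}x_j|_\infty\ge\sqrt w\,v$ for at least $|J|/R$ indices $j\in J$, replace $J$ by the set of these indices, $\theta_0$ by $\theta'$, and $v$ by $\sqrt w\,v$.

Since $v\le w^H$ throughout, there are at most $2H$ replacements. At the end $q|J|\ge qkR^{-2H}\ge2s$, and

$$\big|\{j\in J:\ |\Pi_{\theta'}x_j|_\infty\ge\sqrt w\,v\}\big|<|J|/R\quad\text{for every }\theta'.\tag{9}$$

For $j\in J$ choose $i_j\in U_{\theta_0}$ with $w^{h(\theta_0)}|x_j(i_j)|\ge v$. These points are distinct, so $\theta_0$ is not a leaf, by (8).

**Step 4: choosing the child.** Identify $j$ with $i_j$. Consider the pattern formed by $J$, the supports of the $x_j$, and the sets

$$Y_h=\{i:\ w^h|x_j(i)|\ge\sqrt w\,v\text{ for some }j\in J\}.$$

Let $\theta$ be an unspoiled child of $\theta_0$ labelled $\sigma$. The set $J\cap V_\theta$ has at least $s$ elements, and each exceptional set occupies a fraction at most $12/R$ of it. Choose an $s$-element subset at random. By (1) and (7), some choice $A$ meets every exceptional set in at most $72s/R$ points.

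For $j\in A$ put $a_j=1/(w^{h(\theta)}x_j(i_j))$. Then $|a_j|\le1/(wv)\le1$. Statement (a) and the first bound in (b) follow.

Now let $j\in A\setminus J(\theta,\theta')$. If $\theta'$ lies in the subtree of $\theta$, then $\Delta_j=0$. Otherwise (9) shows that $J(\theta,\theta')$ is exactly the set counted in (9). Hence $|\Delta_j|_\infty\le|a_j|\sqrt w\,v\le w^{-1/2}$. □

### 4.2 A Seminorm That Is Conditional on All Large Sets

The next lemma uses the coding idea of Maurey and Rosenthal [12], also central in [8]: each term of a special functional records all its predecessors. Here the record is kept by the labels of Lemma 1. Consecutive supports then need only differ in size by a polylogarithmic factor.

**Lemma 2.** *Let $0<\varepsilon<1$, let $N$ be large enough in terms of $\varepsilon$, and let $M\ge1$ be an integer. There is a seminorm $p(x)=\max_{f\in\mathcal F}|\langle f,x\rangle|$ on $\mathbb R^N$, with $\mathcal F$ finite, such that:*

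*(a) $|f|_1\le N^\varepsilon$ and $|f|_\infty\le N^\varepsilon/M$ for all $f\in\mathcal F$.*

*(b) Every $I\subset[N]$ with $|I|\ge MN^\varepsilon$ supports a vector $y$ with*

$$|y|_\infty\le1,\qquad p(y)\le4,\qquad p(y^+)\ge c_\varepsilon\frac{\log N}{\log\log N}.$$

*Proof.* Put $H=\lceil3/\varepsilon\rceil$, $w=\lceil\log N\rceil^4$, $G=w^{H+1}$ and $s_l=MG^{2l}$. Let $L$ be the largest even integer with $G^{2L+2}\le N^{\varepsilon/3}$. Then

$$c_\varepsilon\frac{\log N}{\log\log N}\le L\le w^{1/4},\qquad s_1+\dots+s_L\le MN^{\varepsilon/3}.$$

For $l\in[L]$, let $\mathcal F_l$ consist of the vectors $G^lw^hs_l^{-1}\mathbf 1_P$ with $h\in\{0,\dots,H\}$ and $|P|\le s_l$. There are at most $N^{2s_l}$ of them. Let $\Sigma_l=\mathcal F_1\times\dots\times\mathcal F_{l-1}$, which is a singleton for $l=1$. Then $\log(N|\Sigma_l|)\le5G^{-2}s_l\log N$.

For large $N$, conditions (6) thus hold with

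$$\Sigma=\Sigma_l,\quad r=1,\quad s=s_l,\quad R=G,\quad k=\lceil MN^\varepsilon/3\rceil.$$

Let $(\Pi^l_\theta)$ be the family given by Lemma 1. For $\sigma\in\Sigma_l$, let $\mathcal F_l(\sigma)\subset\mathcal F_l$ consist of the vectors $G^ls_l^{-1}\Pi^l_\theta\mathbf 1_P$ with $|P|\le s_l$ and $\theta$ labelled $\sigma$. Define

$$\mathcal F=\{f_1+\dots+f_L:\ f_l\in\mathcal F_l(f_1,\dots,f_{l-1})\text{ for every }l\}.$$

Property (a) follows from $LG^Lw^H\le G^{L+1}\le N^\varepsilon$ and $s_l\ge M$.

Given $I$, we construct $f_l$ and $y_l$ successively. At stage $l$, apply Lemma 1 with the label $(f_1,\dots,f_{l-1})$ to $k$ unit vectors $e_i$ whose indices lie in $I\setminus(A_1\cup\dots\cup A_{l-1})$. Enough indices are available, since the earlier sets have total size at most $MN^{\varepsilon/3}$. We obtain an index $\theta_l$, whose map has weight $w^{h_l}$, and a set $A_l\subset I$ of size $s_l$. By Lemma 1(a), the multiples are $z_i=w^{-h_l}e_i$. Put

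$$y_l=G^{-l}w^{-h_l}\mathbf 1_{A_l},\qquad f_l=G^ls_l^{-1}\Pi^l_{\theta_l}\mathbf 1_{A_l}.$$

Then $\langle f_l,y_l\rangle=1$. All vectors involved are nonnegative, and we have the following estimates.

- If $f\in\mathcal F_l(\sigma)$ is formed with the index $\theta_l$, then $\langle f,y_l\rangle\le1$.
- If $f\in\mathcal F_l(\sigma)$ is formed with another index, Lemma 1(b) gives $\langle f,y_l\rangle\le w^{-1/2}+72w^H/G\le2w^{-1/2}$.
- If $f\in\mathcal F_m$ with $m<l$, then $\langle f,y_l\rangle\le|f|_1|y_l|_\infty\le w^HG^{m-l}\le1/w$.
- If $f\in\mathcal F_m$ with $m>l$, then $\langle f,y_l\rangle\le|f|_\infty|y_l|_1\le w^HG^{l-m}\le1/w$.

Let $y=\sum_l(-1)^ly_l$. The supports are disjoint, so $|y|_\infty\le1$ and $y^+$ is the sum of the even terms. Testing against $f_1+\dots+f_L$ gives $p(y^+)\ge L/2$.

Now take any $f_1'+\dots+f_L'\in\mathcal F$, and expand its pairing with $y$ into $L^2$ terms. Let $m$ be the first index with $f_m'\ne f_m$, or $m=L+1$ if there is none. The diagonal terms with $l<m$ alternate between $-1$ and $1$, so their sum has modulus at most $1$. The diagonal term with $l=m$ has modulus at most $1$.

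For $l>m$, the vector $f_l'$ is formed with a label different from that of $\theta_l$. These diagonal terms, and all off-diagonal terms, have modulus at most $2w^{-1/2}$. Therefore $p(y)\le2+2L^2w^{-1/2}\le4$. □

### 4.3 The Counterexample

**Theorem 2.** *For every sufficiently large $n$, there is an $n$-dimensional normed space in which any $k\ge n^{0.49}$ linearly independent vectors satisfy*

$$\chi(x_1,\dots,x_k)\ge c\,\frac{\log n}{\log\log n}.$$

*Proof.* **Step 1: the space.** Let $N=2n$, $\varepsilon=10^{-6}$ and $M=\lceil N^{0.03}\rceil$. Take $p$ from Lemma 2. Take $(\Pi_\theta)$ from Lemma 1, with a single label and

$$H=4,\quad w=N^{2\varepsilon},\quad r=\lfloor N^{0.021}\rfloor,\quad R=N^{0.022},\quad s=\lceil MN^\varepsilon\rceil,$$

for systems of $k_0=\lceil N^{0.46}\rceil$ vectors. Conditions (6) hold for large $N$; the middle one amounts to $0.03+\varepsilon+0.176+0.25<0.46$. Define

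$$\|x\|=\max\Big\{|x|_\infty,\ \max_\theta p(\Pi_\theta x)\Big\}\qquad(x\in\mathbb R^N).$$

Our space is the Kashin subspace $E$ of Section 2.2 with this norm.

Put $D=N^{9\varepsilon}$. For $f\in\mathcal F$ we have $|\Pi_\theta f|_1\le D$ and $|\Pi_\theta f|_\infty\le D/M$. Hence

$$|x|_\infty\le\|x\|\le D|x|_\infty,\qquad p(\Pi_\theta x)\le DM^{-1/2}|x|_2.\tag{10}$$

Let $x_1,\dots,x_k\in E$ have unconditional constant $\chi$, where $k\ge n^{0.49}$. We may assume that $\|x_j\|=1$ and $\chi\le\log N$.

**Step 2: half of the vectors are nearly sparse.** Let $W=\max_i\sum_j|x_j(i)|$. Since $|x_j|_\infty\le1$, we also have $\sum_jx_j(i)^2\le W$ for each $i$. Averaging over random signs and using (10) gives

$$W\le\max_\pm\Big\|\sum_j\pm x_j\Big\|\le2\chi D\ \mathbb E\Big|\sum_j\pm x_j\Big|_\infty\le2\chi D\sqrt{2W\log(2N)}.$$

Thus $W\le D^3$ for large $N$. By (3), at least half of the vectors satisfy

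$$|x_j|_2\le2\kappa W\sqrt N/k\le D^4N^{0.01}.$$

Keep only these. For them, (10) gives $p(\Pi_\theta x_j)\le D^5N^{-0.005}<1$, so $|x_j|_\infty=1$.

Write $x_j=x_j'+x_j''$, where $x_j'$ retains the entries of modulus greater than $D^{-2}$. Then $|x_j'|_\infty=1$, and $x_j'$ has at most $D^{12}N^{0.02}\le r$ nonzero entries. Each coordinate lies in at most $WD^2\le D^5$ of the supports of the $x_j'$.

**Step 3: a disjoint subfamily.** Retain each remaining index independently with probability $D^{-5}$. For a fixed $i$, the sum of $D^2|x_j''(i)|$ over the retained $j$ has terms in $[0,1]$ and mean at most $1$. By (1), it exceeds $D$ with probability at most $2^{-D}$.

A union bound over $i$, together with the second inequality in (1), gives a subfamily of size at least $kD^{-5}/4$ on which $\sum_j|x_j''(i)|\le1/D$ for every $i$. By (10), this subfamily satisfies

$$\Big\|\sum_jb_jx_j''\Big\|\le1\qquad\text{whenever }|b_j|\le1.\tag{11}$$

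Each support of an $x_j'$ meets at most $rD^5$ such supports, its own included. A greedy choice therefore leaves at least $k/(4rD^{10})\ge k_0$ indices for which the $x_j'$ are disjointly supported.

**Step 4: a conditional combination.** Apply Lemma 1 to $k_0$ of these vectors $x_j'$. We obtain $\theta$, $A$, $i_j$ and $z_j=a_jx_j'$.

Fix $\theta'$ and numbers $|b_j|\le1$. The vectors $\Delta_j$ have disjoint supports. By Lemma 1(b), $\sum_{j\in A}b_j\Delta_j$ is the sum of a vector with sup norm at most $w^{-1/2}=N^{-\varepsilon}$ and a vector with $\ell_1$-norm at most $72srw^4/R$. Lemma 2(a) then gives

$$p\Big(\sum_{j\in A}b_j\Delta_j\Big)\le1+\frac{72N^\varepsilon srw^4}{MR}\le1+144N^{10\varepsilon-0.001}\le2.\tag{12}$$

Take $y$ from Lemma 2(b) for the set $I=\{i_j:j\in A\}$, and put $b_j=y(i_j)$. Use (12) with these coefficients for every $\theta'$, and with their positive parts for $\theta'=\theta$. Since $|\sum b_jz_j|_\infty\le1$, we get

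$$\Big\|\sum_{j\in A}b_jz_j\Big\|\le p(y)+2\le6,\qquad\Big\|\sum_{j\in A,\ b_j>0}b_jz_j\Big\|\ge p(y^+)-2.$$

By (11), replacing each $z_j=a_jx_j'$ by $a_jx_j$ changes either norm by at most $1$. Hence $\chi\ge(p(y^+)-3)/7$, and Lemma 2(b) completes the proof. □

*Remark 1.* The exponent $0.49$ has not been optimized. We do not determine the exponent at which $\chi(n,n^\alpha)$ becomes unbounded, nor whether the factor $\log\log n$ in Theorem 2 can be removed.

## 5 Back to Cones

### 5.1 The Threshold for Simplicial Cones

Combining Proposition 1 with Theorem 1, Theorem 2 and Proposition 2, respectively, answers the question of the Introduction.

**Corollary 1.** *Let $n$ be sufficiently large, and compute the indices of a cone relative to its span.*

*(a) Every $n$-dimensional normed space contains a simplicial cone of dimension $\lfloor\sqrt n/\log n\rfloor$ with $\mu,\nu\ge c/\log^2n$. For $0<\alpha<1/2$, it also contains one of dimension $\lfloor n^\alpha\rfloor$ with $\mu,\nu\ge c_\alpha/\log n$.*

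*(b) In some $n$-dimensional normed space, every simplicial cone of dimension at least $n^{0.49}$ has $\mu\nu\le C\log\log n/\log n$.*

*(c) In some $n$-dimensional normed space, every simplicial cone of dimension $k$ has $\mu\nu\le C\sqrt{n\log n}/k$.*

### 5.2 Modulability without Solidity

For a cone $K$ in $X$, the solidity index $\varphi(K)$ is the supremum of the radii of balls that lie in $K$ and are centered at unit vectors. The sharpness index $\tau(K)$ is the supremum of the $t\ge0$ for which some norm-one functional $f$ satisfies $f(x)\ge t\|x\|$ on $K$.

Let $K$ be a closed pointed cone spanning a finite dimensional space, and let $K^+$ be its dual cone. By [10, Proposition 8, Theorems 6 and 8],

$$\mu(K)\ge\frac{\varphi(K)}{1+\varphi(K)},\qquad\mu(K^+)=\nu(K),\qquad\nu(K^+)=\mu(K),\qquad\varphi(K^+)=\tau(K).\tag{13}$$

Is there a norm for which the first inequality can be nearly reversed? Our last result shows that a polynomial gap occurs in every space. The exponent $1/4$ is not claimed to be optimal.

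**Corollary 2.** *Let $0<\alpha<1/4$ and let $n$ be large enough in terms of $\alpha$. Every $n$-dimensional normed space $X$ is spanned by a closed convex cone $Q$ with*

$$\nu(Q)\ge c,\qquad\mu(Q)\ge c_\alpha/\log n,\qquad\varphi(Q)\le n^{-\alpha}.$$

*Proof.* Fix $\alpha'\in(2\alpha,1/2)$ and work in $X^*$. Theorem 1(b) gives vectors $v_0,\dots,v_k$, with $k+1=\lfloor n^{\alpha'}\rfloor$, that satisfy (5) and have unconditional constant $\chi\le C_\alpha\log n$. Extend the coordinate functional of $v_0$ to a functional $f$ on $X^*$ of norm at most $1/c_0$. Put

$$K_0=\mathrm{cone}\{v_1,\dots,v_k\},\qquad K_1=\{x:\|x\|\le2f(x)\},\qquad K=\mathrm{cl}(K_0+K_1).$$

The ball of radius $c_0/3$ about $v_0$ lies in $K_1$, so $\varphi(K)\ge c_0/3$.

Let $u=u_0+u_1$ and $u'=u_0'+u_1'$ with $u_i,u_i'\in K_i$, and put $z=u+u'$. Since $f$ vanishes on $K_0$,

$$\|u_1\|+\|u_1'\|\le2f(z)\le2\|z\|/c_0,\qquad\|u_0\|\le\chi\|u_0+u_0'\|\le3\chi\|z\|/c_0.$$

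Thus $\|u\|\le5\chi\|u+u'\|/c_0$, and this inequality passes to the closure $K$. If $y\le x\le y'$ in the order of $K$, with $\|y\|,\|y'\|\le1$, it gives $\|x\|\le1+10\chi/c_0$. So $K$ is pointed and $\nu(K)\ge c_0/(11\chi)$.

Finally, (5) gives $\tau(K)\,c_0k\le\|v_1+\dots+v_k\|\le\sqrt k$, so $\tau(K)\le n^{-\alpha}$ for large $n$. By (13), the cone $Q=K^+\subset X$ has the required properties. □

## References

[1] N. Alon and V.D. Milman. Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces. *Israel J. Math.*, 45 (1983), 265–280.

[2] D. Amir and V.D. Milman. Unconditional and symmetric sets in $n$-dimensional normed spaces. *Israel J. Math.*, 37 (1980), 3–20.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford Univ. Press, Oxford, 2013.

[4] J. Bourgain and S.J. Szarek. The Banach–Mazur distance to the cube and the Dvoretzky–Rogers factorization. *Israel J. Math.*, 62 (1988), 169–180.

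[5] T. Figiel and W.B. Johnson. Large subspaces of $\ell_\infty^n$ and estimates of the Gordon–Lewis constant. *Israel J. Math.*, 37 (1980), 92–112.

[6] T. Figiel, S. Kwapień and A. Pełczyński. Sharp estimates for the constants of local unconditional structure of Minkowski spaces. *Bull. Acad. Polon. Sci.*, 25 (1977), 1221–1226.

[7] W.T. Gowers. Symmetric block bases of sequences with large average growth. *Israel J. Math.*, 69 (1990), 129–151.

[8] W.T. Gowers and B. Maurey. The unconditional basic sequence problem. *J. Amer. Math. Soc.*, 6 (1993), 851–874.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58 (1963), 13–30.

[10] A. Iusem and A. Seeger. Normality and modulability indices. Part I: Convex cones in normed spaces. *J. Math. Anal. Appl.*, 338 (2008), 365–391.

[11] B.S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41 (1977), 334–351.

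[12] B. Maurey and H.P. Rosenthal. Normalized weakly null sequence with no unconditional subsequence. *Studia Math.*, 61 (1977), 77–98.

[13] G. Paouris and P. Valettas. Dichotomies, structure, and concentration in normed spaces. *Adv. Math.*, 332 (2018), 438–464.

[14] M. Talagrand. Embedding of $\ell_k^\infty$ and a theorem of Alon and Milman. In *Geometric Aspects of Functional Analysis*, Oper. Theory Adv. Appl. 77, Birkhäuser, Basel, 1995, 289–293.
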